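# The exact cost of learning in transductive conformal prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A transductive conformal predictor receives $m$ labeled examples and $n$ test inputs, and returns a set that contains the whole vector of test labels with a prescribed probability. The known entropy limit on the size of this set is approached by a predictor that is given the data distribution. We determine the limit when the model must be learned from the $m$ examples and coverage must hold for every exchangeable distribution. If a class of VC or DS dimension $d$ fits the labeled data, the minimax trade-off between size and confidence is exactly that of a pretrained classifier with $d$ calibration errors. We give this trade-off in closed form for all $m$, $n$, $d$ and any finite number of labels. Selecting the class from a nested family costs nothing extra. The Sauer–Shelah lemma, the one-inclusion bound and their recent multiclass versions are boundary cases of the formula. For noisy labels, we show that a learning term $(n/m)\,d\log(m/d)$ joins the entropy and dispersion terms, and that all three are sharp.

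## 1 Introduction

When a batch of predictions supports a single decision, such as reading all the digits of a code, the relevant guarantee concerns all labels at once. Transductive conformal prediction (TCP) provides such guarantees under exchangeability [Vovk 2013]. Its usefulness depends on how many label vectors it has to keep.

Behboodi et al. [2025] proved that, for i.i.d. data, a prediction set $\Gamma$ with confidence $1-\alpha$ satisfies
$$
\log \mathbb E|\Gamma|\ \ge\ nH(Y|X)+\sqrt n\,\sigma\,\mathrm Q^{-1}(\alpha)-\tfrac12\log n+O(1), \tag{1}
$$
where $\sigma^2=\operatorname{Var}\log P(Y|X)$. An oracle that knows the distribution attains the first two terms. The number of labeled examples does not appear in (1). A real predictor must use those examples both to learn a model and to calibrate it, and the authors leave the resulting statistical trade-off open.

We solve this problem in the minimax sense. Our main result is an **exact finite-sample law**: one dimension of the fitted class costs exactly as much as one calibration error of a pretrained classifier. The law needs no data splitting, and coverage holds even if the class is wrong. It implies that a class of dimension $d$ obeys a version of (1) with the entropy and dispersion of **label noise at rate $d/m$**. It also gives a **phase transition for every class**, and shows that an online learner can be calibrated by ranks on its own training data at no loss. Finally, we prove a **description-length bound** for arbitrary probabilistic models, and use it to find the sharp cost of learning from noisy labels.

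The results are information-theoretic. Our predictors solve finite games of exponential size, and we do not claim efficient algorithms.

## 2 Transductive Predictors and Complexity Measures

**Notation.** Put $N=m+n$ and $[N]=\{1,\dots,N\}$. The input space $\mathcal X$ is infinite, and the labels are $\mathcal Y=\{0,\dots,M-1\}$ with $M\ge2$. Singletons and all given functions of the inputs are assumed measurable. Logarithms are natural, and $\mathrm Q$ is the standard normal upper tail. For $0<\eta<1-1/M$, let
$$
\rho_\eta=\log\frac{(M-1)(1-\eta)}{\eta},\qquad H_\eta=\eta\rho_\eta-\log(1-\eta),\qquad \sigma_\eta=\rho_\eta\sqrt{\eta(1-\eta)} .
$$
Then $H_\eta$ and $\sigma_\eta$ are the conditional entropy and dispersion of symmetric label noise at rate $\eta$, and $dH_\eta/d\eta=\rho_\eta$.

Fix $\ell\in\{1,\dots,M-1\}$. The main case is $\ell=1$; larger values describe models that propose $\ell$ labels per input. The *weight* $\mathrm{wt}(a)$ of a label vector is its number of entries that are at least $\ell$. The numbers of vectors in $\mathcal Y^k$ of weight exactly $j$, and of weight at most $r$, are
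$$
b_k(j)=\binom kj(M-\ell)^j\ell^{k-j},\qquad V_k(r)=\sum_{0\le j\le r}b_k(j).
$$

**Confidence and efficiency.** A predictor maps $(X_i,Y_i)_{i\le m}$ and $X_{m+1}^N$ to a set $\Gamma\subseteq\mathcal Y^n$, possibly at random. It has *confidence* $1-\alpha$ if $\mathbb P(Y_{m+1}^N\notin\Gamma)\le\alpha$ under every exchangeable law of the $N$ examples. We measure efficiency by a *budget*: a function of the observed data that $|\Gamma|$ never exceeds.

**Dimension.** A nonempty set $P\subseteq\mathcal Y^I$ is an *$\ell$-pseudo-cube* if every axis-parallel line that meets $P$ contains more than $\ell$ of its points. For $A\subseteq\mathcal Y^k$, let $\dim_\ell A$ be the largest $|I|$ such that the projection of $A$ onto $I$ contains an $\ell$-pseudo-cube. For a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, let $\dim_\ell\mathcal H$ be the supremum over its restrictions $\mathcal H|_x$ to finite input tuples $x$.

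This is the $\ell$-DS dimension [Daniely and Shalev-Shwartz 2014; Charikar and Pabbaraju 2023]. For $\ell=1$ it is the DS dimension, which equals the VC dimension when $M=2$.

**Definition 2.1.** A *complexity measure* is a function $c(x,u)\in\{0,\dots,m\}$ of the inputs $x\in\mathcal X^N$ and the training labels $u\in\mathcal Y^m$ with the following property. For all $x$ and $r$, every real function on $\{u:c(x,u)\le r\}$ is a linear combination of the monomials $u^a=\prod_i u_i^{a_i}$ with $a\in\mathcal Y^m$ and $\mathrm{wt}(a)\le r$. Here $0^0=1$.

**Proposition 2.2.** *Each of the following is a complexity measure.*

1. *The number of training labels missed by a fixed classifier that proposes $\ell$ labels per input.*
2. *The number of training labels missed by an online learner that proposes $\ell$ labels at each step, using the earlier labels.*
3. *The least $r<m$ such that some member of $\mathcal H_r$ fits the training data, or $m$ if there is none. Here $\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$ are any classes, possibly empty, with $\dim_\ell\mathcal H_r\le r$.*

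An example for item 3 is the family $\mathcal B_r$ of functions that take a value $\ge\ell$ on at most $r$ inputs.

**Research questions and road map.** Item 1 is the setting of split conformal prediction, where the model is independent of the labeled data. In items 2 and 3 the model has been fitted to those data. *How much larger must the prediction set be as a result?* Section 3 answers this exactly. Section 4 treats models that fit the data only approximately.

## 3 The Exact Efficiency-Confidence Trade-off

The proofs for this section are in Appendix A.

**The main theorem.** For a nondecreasing function $L:\{0,\dots,m\}\to\{0,1,2,\dots\}$ and $0\le D\le N$, define
$$
\alpha_D(L)=\max_{0\le w\le D}\ \frac1{V_N(w)}\sum_{r=0}^m b_m(r)\,\big(V_n(w-r)-L(r)\big)_+ . \tag{2}
$$

**Theorem 3.1 (Exact trade-off).** *Let $m\ge0$ and $n\ge1$, and let $c$ be any complexity measure.*

1. *There is a predictor with $|\Gamma|\le L(c)$ and confidence $1-\alpha_N(L)$.*
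2. *Let $\dim_\ell\mathcal H\le D$. There is a predictor with $|\Gamma|\le L(c)$ whose error is at most $\alpha_D(L)$ under every exchangeable law for which $\mathcal H$ almost surely fits all $N$ examples.*
3. *Both bounds are exact. Part 1 cannot be improved when $c$ counts the errors of a fixed classifier, or when $c$ comes from the family $(\mathcal B_r)$. Part 2 cannot be improved for the latter $c$ and $\mathcal H=\mathcal B_D$.*

So any budget that suffices for a pretrained classifier, as a function of its calibration errors, also suffices for every nested family, as a function of the fitted dimension.

A convenient budget is the following. Arrange $m$ training and $n$ test positions in uniformly random order. Let $J_r$ be the number of test positions before the $(r+1)$-st training position, with $J_m=n$. For $\alpha\in(0,1)$, let $k_\alpha(r)$ be the least integer $k$ with $\mathbb P(J_r>k)\le\alpha$.

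**Corollary 3.2.** *For every complexity measure $c$, some predictor has confidence $1-\alpha$ and*
$$
|\Gamma|\le V_n\big(k_\alpha(c)\big).
$$

For example, take $M=10$, $m=1000$, $n=20$ and $\alpha=0.1$, and suppose that a class of DS dimension $50$ fits the training data. Since $\mathbb P(J_{50}\le2)\approx0.919$, it suffices to output $V_{20}(2)=15{,}571$ label vectors. The number of test labelings consistent with the class can be $10^{20}$.

**Remark (Boundary cases).** With $m=0$, $D=d$ and $L=V_n(d)$, part 2 gives zero error. This is the Sauer–Shelah lemma in the multiclass form of Hanneke et al. [2026]. With $n=1$, $D=d$ and $L\equiv\ell$, it gives error
$$
\frac{(M-\ell)V_{N-1}(d-1)}{V_N(d)}\le\frac dN .
$$
The right side is the one-inclusion bound of Haussler et al. [1994] and Pabbaraju [2026]. The left side is its exact form for every alphabet size.

**Remark (Beyond exchangeability).** Suppose a fixed labeled population is divided into $m$ training indices $S$ and $n$ test indices $T$ by any known random design that ignores the labels. For nondecreasing $k$, the budget $V_n(k(c))$ is achievable with error at most
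$$
\max_{W\subseteq[N]}\mathbb P\big(|W\cap T|>k(|W\cap S|)\big). \tag{3}
$$

**Dimension acts as label noise.** Take $\ell=1$ and fix $\alpha\in(0,1)$. Let $L^*(d,t)$ be the least integer $L$ with the following property: every class of DS dimension at most $d$ admits a predictor with confidence $1-\alpha$ that has $|\Gamma|\le L$ whenever some member of the class makes at most $t$ training errors. A class of dimension zero is a single classifier.

**Theorem 3.3.** *For all $m$, $n$ and $d\le m$,*
$$
L^*(d,0)=L^*(0,d).
$$
*If $n\to\infty$, $n=O(m)$, and $\eta=d/m$ stays in a compact subset of $(0,1-1/M)$, then*
$$
\boxed{\ \log L^*(d,0)=nH_{\eta}+\sqrt{n\left(1+\tfrac nm\right)}\;\sigma_{\eta}\,\mathrm Q^{-1}(\alpha)-\tfrac12\log n+O(1).\ } \tag{4}
$$

This has the form of (1), although the training data are fitted perfectly. The entropy in (4) comes entirely from having to learn and validate the model.

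**A phase transition for every class.** The next result holds for each class separately. Let $\ell^*$ be the least $\ell\le M$ with $\dim_\ell\mathcal H<\infty$, where $\dim_M\mathcal H=0$.

**Theorem 3.4.** *Let $\mathcal H$ be nonempty, and let $m,n\to\infty$ at any relative speed.*

1. *For each $\alpha\in(0,1)$, there are predictors with confidence $1-\alpha$ and $\frac1n\log|\Gamma|\le\log\ell^*+o(1)$ whenever $\mathcal H$ fits the training data.*
2. *A predictor with $|\Gamma|\le e^{nR}$ whenever $\mathcal H$ fits the training data has confidence at most $e^{-n(\log\ell^*-R)}$.*

**Ranked predictions.** Suppose an online learner ranks all $M$ labels before it sees each training label. Let $R_i\in[M]$ be the rank it gives to $Y_i$.

**Theorem 3.5.** *Let $L(R_1,\dots,R_m)$ be an integer budget that is symmetric and nondecreasing in each argument. If confidence $1-\alpha$ is achievable within this budget for the constant ranking $0,1,\dots,M-1$, then it is achievable for every online learner.*

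For $n=1$, split conformal prediction outputs as many labels as the $\lceil(1-\alpha)(m+1)\rceil$-th smallest calibration rank, or all labels if that index exceeds $m$. The same size and coverage are therefore available to a learner that trains on all of its calibration data.

## 4 Noisy Labels and Probabilistic Models

The proofs for this section are in Appendix B.

**A description-length bound.** Let $\mathcal F$ be a countable family of positive conditional distributions $f(y|x)$, with description lengths satisfying $\sum_f e^{-\kappa(f)}\le1$. Both may depend on the inputs, but not on the labels. Let $\hat H_f$ and $\hat\sigma_f$ be the empirical mean and standard deviation of the $m$ training losses $-\log f(Y_i|X_i)$. Put $B=\log(N^2M)$.

**Theorem 4.1.** *Let $m,n\ge1$ and $\alpha\in(0,\frac12]$. There is a predictor with confidence $1-\alpha$ such that, for every data set and simultaneously for all $f\in\mathcal F$,*
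$$
\log|\Gamma|\le n\hat H_f+\frac nm\kappa(f)+\sqrt{\frac{nN}m}\,\hat\sigma_f\,\mathrm Q^{-1}(\alpha)+C_\alpha\left(\frac{\sqrt{nNB\,\kappa(f)}}{m}+\frac Nm B^{3/2}\right). \tag{5}
$$
*The constant $C_\alpha$ depends only on $\alpha$.*

No model has to be correct, and every quantity in (5) is observed. The leading cost of selecting $f$ is $n\kappa(f)/m$. A standard uniform deviation bound for the loss would cost order $n\sqrt{\kappa(f)/m}$.

**On sharpness.** None of the three leading terms can be improved.

**Theorem 4.2.** *Fix $\alpha\in(0,\frac12]$ and $\eta\in(0,1-1/M)$. Let $m\to\infty$ with $n\asymp m$ and $1\le d=o(m)$. Then*
$$
\log L^*(d,\lfloor\eta m\rfloor)=nH_\eta+\sqrt{n\left(1+\tfrac nm\right)}\;\sigma_\eta\,\mathrm Q^{-1}(\alpha)+\frac nm\,d\log\frac md+o\Big(\sqrt n+d\log\frac md\Big).
$$

The learning term overtakes the dispersion term once $d\log(m/d)\gg\sqrt m$.

## 5 Related Works

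Correia et al. [2024] connected conformal efficiency to conditional entropy, and Behboodi et al. [2025] obtained (1) for TCP. Batch procedures with pretrained scores were developed by Gazin, Heller et al. [2024] and Lee et al. [2024]. The law of $J_r$ is classical; see Gazin, Blanchard and Roquain [2024] for its role in conformal inference. Tibshirani et al. [2026] identify the optimal predictor for one test point when the distribution used to measure size is given. Cheng et al. [2026] calibrate an online learner on its own training stream. Their method is efficient and allows general scores, but its worst-case coverage is $1-2\alpha$.

Closest to Theorem 3.1 are the bounds of Sauer [1972], Shelah [1972] and Haussler et al. [1994]. The last was made exact for binary labels by Rubinstein et al. [2009]. Hanneke et al. [2026] proved the multiclass Sauer lemma through a spanning lemma, which we use. Pabbaraju [2026] derived the multiclass one-inclusion bound from it by counting dimensions of subspaces. These results assume that the class fits all the labels, and treat either zero error or one test point. Theorem 3.1 gives the whole trade-off, with or without that assumption, and allows a data-dependent budget. Campi and Garatti [2023] give related data-dependent guarantees for stable compression schemes.

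Our key step, Lemma A.3, extends Pabbaraju's dimension count by using generic linear combinations and a Gröbner degeneration [Eisenbud 1995, §15.8]. It plays the role that shifting has in Haussler [1995]. Interpolation degree and standard monomials were linked to shattering by Smolensky [1997] and Anstee et al. [2002]. Lemma A.2 is a list version of the usual one-inclusion duality; see Asilis et al. [2024]. Growth exponents equal to the logarithm of an integer appear in Huang and Ye [2009].

Blum and Langford [2003] bound transductive error counts by description length. Our proof of Theorem 4.1 adapts the chain-rule proof of Shearer's inequality and the likelihood-ratio arguments of Barron and Cover [1991].

## 6 Conclusion

We determined the minimax cost of learning a model inside a transductive confidence predictor. It is exact when the model fits the data, and sharp in its three leading terms under label noise. Our lower bounds concern guaranteed size and use exchangeable laws that need not be i.i.d. The exact trade-off under i.i.d. validity alone remains open, as does the design of efficient predictors that attain (2) for specific classes.

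## Appendix A: Proofs of Sections 2 and 3

### A.1 Proof of Proposition 2.2

Every function on $\mathcal Y^k$ is a unique linear combination of the monomials $u^a$, $a\in\mathcal Y^k$. Its *weight* is the largest $\mathrm{wt}(a)$ that occurs.

**Lemma A.1** (Hanneke et al. 2026). *If $\dim_\ell A\le r$, the monomials of weight at most $r$ span the functions on $A$.*

*Proof.* We recall the argument. Let $\mathrm{wt}(a)>r$ and $I=\{i:a_i\ge\ell\}$. The projection $A_I$ contains no $\ell$-pseudo-cube. We can therefore remove its points one at a time, so that each removed point $v$ lies on a line, in some direction $i$, with at most $\ell-1$ other remaining points $v'$.

The function $\mathbf 1[u_{I\setminus i}=v_{I\setminus i}]\prod_{v'}(u_i-v'_i)$ has weight below $|I|$. It is nonzero at $v$ and zero at all points removed later. These functions form a triangular basis on $A_I$. Expanding $\prod_{i\in I}u_i^{a_i}$ in this basis expresses $u^a$ on $A$ through monomials of smaller weight. Induction finishes the proof. ∎

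Item 3 follows from the lemma. Item 1 is a special case of item 2, which we prove by induction on $m$. The case $m=0$ is trivial.

Let $\phi$ be a function on the sequences with at most $r$ misses, and let $E$ be the learner's first list. For $v\in E$, induction represents $\phi(v,\cdot)$ by a polynomial $g_v$ of weight at most $r$. Subtract $\sum_{v\in E}\chi_v(u_1)g_v$ from $\phi$, where the $\chi_v$ are the Lagrange polynomials on $E$, of degree below $\ell$. The remainder vanishes when $u_1\in E$.

On a slice $u_1=v\notin E$, at most $r-1$ further misses occur. There the remainder agrees with a polynomial of weight at most $r-1$. Multiplying it by $\mathbf 1[u_1=v]$ adds at most one to the weight. Summing over $v\notin E$ represents the remainder. ∎

To see that $\dim_\ell\mathcal B_r\le r$, suppose its restriction to more than $r$ inputs contains a pseudo-cube, and take a point of maximal weight in it. This point has an entry below $\ell$. The line in that direction has more than $\ell$ points, so one of them has larger weight, a contradiction.

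### A.2 Reduction to a finite game

Fix $x\in\mathcal X^N$. Let $S$ be a uniform $m$-subset of $[N]$, with complement $T$. For $u\in\mathcal Y^S$, read $(x_S,u)$ as the training sequence and $x_T$ as the test inputs, both in increasing order of index. A budget then gives an integer $\Lambda_S(u)$. A *rule* assigns to each pair $(S,u)$ at most $\Lambda_S(u)$ elements of $\mathcal Y^T$. For $G\subseteq\mathcal Y^N$, put
$$
G_u=\{y_T:y\in G,\ y_S=u\},\qquad \Psi(G)=\mathbb E_S\sum_{u\in\mathcal Y^S}\big(|G_u|-\Lambda_S(u)\big)_+ .
$$

**Lemma A.2.** *Let $F_x=\mathcal Y^N$ for all $x$, or $F_x=\mathcal H|_x$ for all $x$.*

1. *Suppose that for every $x$ and every law $\pi$ on $F_x$, some rule errs with probability at most $\alpha$ when $y\sim\pi$ is independent of $S$. Then some predictor within the budget has error at most $\alpha$ under every exchangeable law with $Y\in F_X$ almost surely.*
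2. *The hypothesis of part 1 holds if $\Psi(G)\le\alpha|G|$ for all $x$ and all $G\subseteq F_x$.*
3. *Suppose $x$ has distinct entries and the budget ignores the order within each sample. Label $x$ by a uniform element of $G$ and shuffle the examples. Under this exchangeable law, every predictor within the budget has error at least $\Psi(G)/|G|$.*

*Proof.* (1) By the minimax theorem, for each $x$ some mixture of rules has error at most $\alpha$ for every $y\in F_x$. Budgets can be capped at $M^n$, so only finitely many games occur as $x$ varies. Fixing one solution for each game gives a measurable choice.

The predictor draws $S$, places the training examples in order in the positions $S$ and the test examples in the positions $T$, and applies the mixture. By exchangeability, the rearranged labeled sequence is independent of $S$. Conditioning on that sequence gives the bound.

(2) Output the $\Lambda_S(u)$ completions of largest $\pi$-mass. With $G^\lambda=\{y:\pi(y)>\lambda\}$, the error is
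$$
\int_0^\infty\Psi(G^\lambda)\,d\lambda\le\alpha\int_0^\infty|G^\lambda|\,d\lambda=\alpha .
$$

(3) Given the observed data, the test labels are uniform on $G_u$. ∎

### A.3 The comparison lemma

Let $\omega(a)=\sum_i\omega_i(a_i)$ be an injective function on $\mathcal Y^N$, where the $\omega_i$ take nonnegative integer values. For a partial vector, the sum runs over its coordinates.

For $G\subseteq\mathcal Y^N$, let $G^\circ$ be the set of $a\in\mathcal Y^N$ such that $y^a$, as a function on $G$, is not a combination of monomials with smaller $\omega$. These monomials form a basis of the functions on $G$, so $|G^\circ|=|G|$. Since exponents and labels have the same range, we can read $G^\circ$ as another set of label vectors.

**Lemma A.3.** *Fix $S$ and two budgets $\Lambda,\Lambda^\circ$ on $\mathcal Y^S$. Suppose that for every $p\in\mathcal Y^S$ there is a function*
$$
g_p(u)=u^p+\sum_{\omega(p')<\omega(p)}\gamma_{p,p'}\,u^{p'}
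$$
*such that $g_p(u)\ne0$ implies $\Lambda(u)\ge\Lambda^\circ(p)$. Then, for every $G\subseteq\mathcal Y^N$,*
$$
\sum_u\big(|G_u|-\Lambda(u)\big)_+\ \le\ \sum_p\big(|G^\circ_p|-\Lambda^\circ(p)\big)_+ .
$$

The set $G^\circ$ does not depend on $S$, so the inequality can be averaged over splits.

*Proof.* Choose distinct reals $\theta_q$ for $q\in\mathcal Y^T$, and let $\tau>0$. For $p\in\mathcal Y^S$ and $0\le j<\Lambda^\circ(p)$, define
$$
\phi_j(v)=\sum_{q\in\mathcal Y^T}\theta_q^{\,j}\,\tau^{\omega(q)}v^q,\qquad \psi_{p,j}(y)=\tau^{\omega(p)}g_p(y_S)\,\phi_j(y_T).
$$
We bound the dimension $\Delta$ of the span of the $\psi_{p,j}$, as functions on $G$, in two ways.

*Upper bound.* On the fiber $y_S=u$, the function $\psi_{p,j}$ is a multiple of $\phi_j$. It vanishes there unless $j<\Lambda^\circ(p)\le\Lambda(u)$. Hence
$$
\Delta\le\sum_u\min\{|G_u|,\Lambda(u)\}.
$$

*Lower bound.* Write functions on $G$ in the basis $\{\tau^{\omega(a)}y^a:a\in G^\circ\}$, with coordinate unit vectors $e_a$. If $a\notin G^\circ$, then $y^a$ is a combination of basis monomials with strictly smaller $\omega$. The coordinate vector of $\tau^{\omega(a)}y^a$ therefore tends to zero as $\tau\to0$.

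Expand $\psi_{p,j}$ in the rescaled monomials $\tau^{\omega(a)}y^a$. Each lower term of $g_p$ carries an extra factor $\tau^{\omega(p)-\omega(p')}$, which tends to zero. So the coordinate vector of $\psi_{p,j}$ converges to
$$
\sum_{q\in G^\circ_p}\theta_q^{\,j}\,e_{(p,q)} .
$$
The limit matrix is block diagonal in $p$, with Vandermonde blocks. Its rank is $\sum_p\min\{|G_p^\circ|,\Lambda^\circ(p)\}$. A nonzero minor stays nonzero for small $\tau$, so $\Delta$ is at least this rank for such $\tau$.

Combining the two bounds and subtracting from $|G|=|G^\circ|$ proves the lemma. ∎

### A.4 Proof of Theorem 3.1

Part 1 is the case $D=N$, $F_x=\mathcal Y^N$ of part 2. Use
$$
\omega(a)=M^N\mathrm{wt}(a)+\sum_ia_iM^{i-1}.
$$
This function is injective and orders vectors first by weight. Let $\mathbb B_w\subseteq\mathcal Y^N$ be the ball of vectors of weight at most $w$, and put
$$
\Phi(E)=\mathbb E_S\sum_{p\in\mathcal Y^S}\big(|E_p|-L(\mathrm{wt}(p))\big)_+ .
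$$
The expression maximized in (2) is $\Phi(\mathbb B_w)/|\mathbb B_w|$.

**Step 1: comparison with a fixed classifier.** Fix $x$ and $S$, and write $c(u)$ for the complexity. Let $\mathrm{wt}(p)=r$. By Definition 2.1, $u^p$ agrees on $\{c\le r-1\}$ with a polynomial of weight at most $r-1$. Let $g_p$ be the difference, with $g_p=u^p$ if $r=0$.

If $g_p(u)\neq0$, then $c(u)\ge r$, and so $L(c(u))\ge L(r)$. Lemma A.3 now gives
$$
\Psi(G)\le\Phi(G^\circ). \tag{6}
$$
If $G\subseteq F_x$, then $G^\circ\subseteq\mathbb B_D$ by Lemma A.1. By Lemma A.2, we can achieve the error
$$
\beta=\max_{\emptyset\ne E\subseteq\mathbb B_D}\Phi(E)/|E| .
$$

**Step 2: a ball attains the maximum.** Since $t\mapsto(t-L)_+$ is convex,
$$
\Phi(E\cup E')+\Phi(E\cap E')\ge\Phi(E)+\Phi(E').
$$
The subsets of $\mathbb B_D$ with $\Phi(E)=\beta|E|$ are therefore closed under union. Let $E$ be the largest one. It inherits the symmetries of $\Phi$ and $\mathbb B_D$. These include permutations of coordinates, and permutations of the labels in any one coordinate that preserve $\{0,\dots,\ell-1\}$. So membership in $E$ depends only on weight.

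Weight is itself a complexity measure, by Proposition 2.2(1). Thus (6) gives $\Phi(E^\circ)\ge\Phi(E)$. Since $E^\circ\subseteq\mathbb B_D$ and $|E^\circ|=|E|$, maximality forces $E^\circ=E$.

Let $a\in E^\circ$ have $a_i\ge\ell$, and let $a^0$ be $a$ with its $i$-th entry set to zero. We claim that $a^0\in E^\circ$. Otherwise $y^{a^0}$ is a combination, on $E$, of monomials $y^{a'}$ with $\omega(a')<\omega(a^0)$. Multiply this relation by $y_i^{a_i}$, and reduce the powers of $y_i$ to degree below $M$. Every resulting exponent $a''$ satisfies
$$
\omega(a'')\le\omega(a')+M^N+a_iM^{i-1}<\omega(a).
$$
This contradicts $a\in E^\circ$. Hence the weights occurring in $E$ form an initial interval, $E$ is a ball, and $\beta=\alpha_D(L)$.

**Step 3: optimality.** On distinct inputs, the family $(\mathcal B_r)$ has $c=\mathrm{wt}$. So does any fixed classifier, after renaming the labels at each input. Apply Lemma A.2(3) with $G=\mathbb B_w$. For $w\le D$, the class $\mathcal B_D$ fits all $N$ examples under this law. ∎

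*Proof of (3).* The minimax argument and Step 1 hold for any law of $S$. For $L(r)=V_n(k(r))$ we have
$$
\Phi(E)\le\sum_{a\in E}\mathbb P\big(\mathrm{wt}(a_T)>k(\mathrm{wt}(a_S))\big).
$$
Each summand is at most (3). ∎

### A.5 Proof of Corollary 3.2

Write $k=k_\alpha$, which is nondecreasing. For $c=\mathrm{wt}$, output all test vectors of weight at most $k(c)$. Condition on the total weight $w$ of the $N$ labels. Then $c$ has the law of $|S\cap[w]|$, and an error means that $c+k(c)<w$.

Let $r$ be the largest value with $r+k(r)<w$; if there is none, no error occurs. The error probability is
$$
\mathbb P(|S\cap[w]|\le r)\le\mathbb P\big(|S\cap[r+k(r)+1]|\le r\big)=\mathbb P(J_r>k(r))\le\alpha .
$$
By Theorem 3.1(3), this budget has $\alpha_N(L)\le\alpha$. Theorem 3.1(1) transfers it to every complexity measure. ∎

### A.6 Proof of Theorem 3.3

Consider the budget that equals a constant $L\le M^n$ for $r\le d$, and $M^n$ for $r>d$. A class of dimension at most $d$ gives a nested family by taking empty classes below index $d$. By Theorem 3.1, both $L^*(d,0)$ and $L^*(0,d)$ equal the least $L$ for which this budget has $\alpha_N\le\alpha$.

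For the expansion we use the following finite-population Berry–Esseen bound.

**Theorem A.4** (Höglund 1978). *Let $\xi_1,\dots,\xi_N$ be real numbers with mean $\bar\xi$ and variance $s^2=\frac1N\sum_i(\xi_i-\bar\xi)^2>0$. Let $T$ be a uniform $n$-subset, and put $\nu=mn/N$. For an absolute constant $C_0$,*
$$
\sup_t\Big|\mathbb P\Big(\sum_{i\in T}(\xi_i-\bar\xi)>ts\sqrt\nu\Big)-\mathrm Q(t)\Big|\le\frac{C_0}{\sqrt\nu}\cdot\frac{\frac1N\sum_i|\xi_i-\bar\xi|^3}{s^3}.
$$

Put $z=\mathrm Q^{-1}(\alpha)$ and $\varsigma=\sqrt{(nN/m)\eta(1-\eta)}$, so that $\varsigma\asymp\sqrt n$. For $|A|\le\sqrt n$, let
$$
k=\lfloor n\eta+z\varsigma+A\rfloor,\qquad w=d+k+1,\qquad J=|T\cap[w]|.
$$
Then $w/N=\eta+O(n^{-1/2})$ and $k-\mathbb EJ=\frac mN(k-n\eta)+O(1)$. Theorem A.4 gives, uniformly in $A$,
$$
\mathbb P(J_d>k)=\mathbb P(J>k)=\mathrm Q(z+A/\varsigma)+O(n^{-1/2}),\qquad \max_j\mathbb P(J=j)=O(n^{-1/2}). \tag{7}
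$$
For some fixed $\delta>0$, we have $b_n(j+1)/b_n(j)\ge1+\delta$ whenever $j\le(\eta+\delta)n$. So $V_n(k)$ and $b_n(k+1)$ are both of order $b_n(k)$. Stirling's formula gives $\log b_n(k)=nH_{k/n}-\frac12\log n+O(1)$. For constant $A$, Taylor expansion at $\eta$ turns this into the right side of (4).

*Upper bound.* For a large positive constant $A$, (7) gives $k_\alpha(d)\le k$. Corollary 3.2 then applies.

*Lower bound.* Let the inputs be i.i.d. Independently, let the label vector be uniform among those of weight $w$. Its test weight has the law of $J$, and we denote it by $J$ as well. The training weight is at most $d$ exactly when $J>k$. Given the observed data, the test labels are uniform on $b_n(J)$ vectors.

Put $L_0=b_n(k+1)$. Every predictor satisfies
$$
\mathbb P\big(J>k,\ |\Gamma|\le L_0,\ Y_{m+1}^N\in\Gamma\big)\le\max_j\mathbb P(J=j)\sum_{i\ge0}(1+\delta)^{-i}+\mathbb P\big(J>(\eta+\delta)n\big).
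$$
By (7) and Chebyshev's inequality, this is $O(n^{-1/2})$, uniformly in $A$. For a large negative constant $A$ and all large $n$, (7) therefore yields
$$
\mathbb P(Y_{m+1}^N\notin\Gamma)+\mathbb P\big(\mathrm{wt}(Y_1^m)\le d,\ |\Gamma|>L_0\big)\ge\alpha+n^{-1/2}. \tag{8}
$$
Applied to the constant classifier $0$, this shows that $L^*(0,d)>L_0$. ∎

### A.7 Proof of Theorem 3.4

(1) The case $\ell^*=M$ is trivial. Otherwise take $\ell=\ell^*$ and $d=\dim_\ell\mathcal H$. Since $\mathbb EJ_d=n(d+1)/(m+1)$, Markov's inequality gives $k:=k_\alpha(d)=o(n)$. Corollary 3.2 bounds the size by $\ell^nM^k\sum_{j\le k}\binom nj=\ell^ne^{o(n)}$.

(2) A nonempty slice of a pseudo-cube is a pseudo-cube. So some restriction of $\mathcal H$ to $N$ distinct inputs contains an $(\ell^*-1)$-pseudo-cube $G$. For $\ell^*=1$, take any single labeling. By induction on the number of coordinates, each nonempty $G_u$ has at least $(\ell^*)^n$ elements. Under the law of Lemma A.2(3), the class always fits and the test labels are conditionally uniform on $G_u$. The coverage is therefore at most $e^{nR}/(\ell^*)^n$. ∎

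### A.8 Proof of Theorem 3.5

Use $\omega(a)=\sum_ia_iM^{i-1}$. Fix $x$ and $S$. Let $v_{i,j}(u)$ be the label ranked $j$-th at position $i\in S$, which depends only on earlier entries of $u$. Put
$$
g_p(u)=\prod_{i\in S}\prod_{j=1}^{p_i}\big(u_i-v_{i,j}(u)\big).
$$
The factor for $i$ is monic of degree $p_i$ in $u_i$, and later coordinates dominate in $\omega$. By induction on $|S|$, the leading term of $g_p$ is $u^p$. Moreover, $g_p(u)\ne0$ implies that the rank of $u_i$ is at least $p_i+1$ for every $i$.

So Lemma A.3 applies with $\Lambda^\circ(p)=L(p+\mathbf 1)$, the budget of the constant ranking. It gives
$$
\Psi(G)\le\mathbb E_S\sum_p\big(|G^\circ_p|-L(p+\mathbf 1)\big)_+ .
$$
By Lemma A.2(3) and the hypothesis, the right side is at most $\alpha|G^\circ|=\alpha|G|$. Parts 1 and 2 of Lemma A.2 complete the proof. ∎

## Appendix B: Proofs of Section 4

### B.1 Proof of Theorem 4.1

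The constant $C_\alpha$ may grow from line to line. If $N<12/\alpha$, output $\mathcal Y^n$, which satisfies (5) for large $C_\alpha$. Assume now that $N\ge12/\alpha$, and put $z=\mathrm Q^{-1}(\alpha)\ge0$.

We verify the hypothesis of Lemma A.2(1). Fix $x$ and a law $\pi$ on $\mathcal Y^N$. Define
$$
\xi_i=-\log\pi(y_i\mid y_1^{i-1}),\qquad \xi(I)=\sum_{i\in I}\xi_i,
$$
with arbitrary conditional laws on histories of probability zero.

For fixed $y_S$, summing out the coordinates of $T$ from last to first gives $\sum_{y_T}e^{-\xi(T)}=1$. Let $\Theta$ be the infimum over $f$ of the right side of (5). It depends only on the observed data, and the set $\{y_T:\xi(T)\le\Theta\}$ has at most $e^\Theta$ elements. It remains to prove that $\mathbb P(\xi(T)>\Theta)\le\alpha$.

Let $s$ and $s_S$ be the empirical standard deviations of the $\xi_i$ over $[N]$ and over $S$. We use four events.

**(a) Bounded losses.** All $\xi_i$ are at most $B$, except with probability at most $NMe^{-B}=1/N$.

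**(b) Comparison with each model.** Put
$$
\lambda_i=\min\{B,-\log f(y_i|x_i)\},\qquad \delta_i=\xi_i-\lambda_i,\qquad K=\kappa(f)+B.
$$
Given $S$ and $y_1^{i-1}$, the mean of $e^{\delta_i}$ is at most $1+Me^{-B}=1+N^{-2}$. Hence $\prod_{i\in S}e^{\delta_i}$ and $\prod_{i\in S}\frac{1+e^{\delta_i}}2$ both have mean at most $e$. Apply Markov's inequality and a union bound over $f$. Except with probability at most $2/N$, every $f$ satisfies
$$
\sum_{i\in S}\delta_i\le K,\qquad \sum_{i\in S}\Big(\frac{\delta_i}2+\log\cosh\frac{\delta_i}2\Big)\le K. \tag{9}
$$

For the next two events, condition on a vector $y$ that satisfies (a).

**(c) Sample dispersion.** Except with probability at most $3/N$,
$$
s\le s_S+3B\sqrt{B/m}.
$$
To see this, put $\zeta_i=(\xi_i-\bar\xi)^2$. These numbers have mean $s^2$ and second moment at most $B^2s^2$. Write $\bar\zeta_S$ and $\bar\xi_S$ for averages over $S$. Chernoff bounds remain valid without replacement [Hoeffding 1963, Theorem 4].

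Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we get $\bar\zeta_S\ge s^2-sB\sqrt{2B/m}$, except with probability at most $e^{-B}$. This implies $s\le\bar\zeta_S^{1/2}+B\sqrt{2B/m}$. Next, $\bar\zeta_S^{1/2}\le s_S+|\bar\xi_S-\bar\xi|$. Hoeffding's inequality bounds the last term by $B\sqrt{B/(2m)}$, except with probability at most $2e^{-B}$.

**(d) Test loss against training loss.** Except with probability at most $\alpha-6/N$,
$$
\xi(T)-\frac nm\xi(S)\le z\sqrt{\frac{nN}m}\,s+C_\alpha\frac NmB .
$$
The left side equals $\frac NmU$, where $U=\xi(T)-n\bar\xi$. The case $s=0$ is trivial. Otherwise the error in Theorem A.4 is at most $\epsilon=C_0B/(s\sqrt\nu)$.

If $\epsilon\le\alpha/4$, apply that theorem at $t=\mathrm Q^{-1}(\alpha-6/N-\epsilon)$. Since $\mathrm Q^{-1}$ is Lipschitz on $[\alpha/4,\alpha]$, we have $ts\sqrt\nu\le zs\sqrt\nu+C_\alpha B$.

If $\epsilon>\alpha/4$, then $\operatorname{Var}U\le2s^2\nu\le C_\alpha B^2$. Chebyshev's inequality gives $U\le C_\alpha B$, except with probability at most $\alpha/2\le\alpha-6/N$.

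**Combining the events.** All four hold with probability at least $1-\alpha$. Fix $f$ and put $\Delta=K-\sum_{i\in S}\delta_i\ge0$. The second inequality in (9) becomes
$$
2\sum_{i\in S}\log\cosh(\delta_i/2)\le K+\Delta.
$$
We have $|\delta_i|\le B$ and $B>2$, and in this range $\delta_i^2\le6B\log\cosh(\delta_i/2)$. Hence $\sum_{i\in S}\delta_i^2\le3B(K+\Delta)$.

Clipping the losses of $f$ at $B$ increases neither their mean nor their standard deviation. Therefore
$$
\xi(S)\le m\hat H_f+K-\Delta,\qquad s_S\le\hat\sigma_f+\sqrt{3B(K+\Delta)/m}.
$$
Substituting these bounds and (c) into (d) gives
$$
\xi(T)\le n\hat H_f+\frac nm(K-\Delta)+z\sqrt{\frac{nN}m}\,\hat\sigma_f+\frac zm\sqrt{3nNB}\,\big(\sqrt K+\sqrt\Delta\big)+C_\alpha\frac NmB^{3/2}.
$$
The inequality $z\sqrt{3nNB\Delta}\le n\Delta+\frac34z^2NB$ removes $\Delta$. Since $K=\kappa(f)+B$, what remains is at most the right side of (5). This holds for every $f$, so $\xi(T)\le\Theta$. ∎

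### B.2 Proof of Theorem 4.2

Write $\rho=\rho_\eta$.

*Upper bound.* By Lemma A.1, the class has at most $V_m(d)\le(eMm/d)^d$ patterns on the training inputs. For each pattern, take the model that gives probability $1-\eta$ to its label and $\eta/(M-1)$ to each other label. Let $\kappa=d\log(eMm/d)=(1+o(1))\,d\log(m/d)$.

A pattern with training error rate $\theta\le\eta$ has
$$
\hat H_f=H_\eta-(\eta-\theta)\rho,\qquad \hat\sigma_f=\rho\sqrt{\theta(1-\theta)}\le\sigma_\eta+O(\eta-\theta).
$$
For large $n$, the decrease in the first term of (5) outweighs any increase in the dispersion term. The remainder in (5) is $O(\sqrt{B\kappa}+B^{3/2})=o(\kappa+\sqrt n)$. This proves the upper bound.

*Lower bound.* We show that $\mathcal B_d$ can hide about $d\log(m/d)/\rho$ errors by fitting noise. Fix $\epsilon\in(0,1)$ and set
$$
g=\frac{1-\epsilon}{\rho}\log\frac md,\qquad t=\lfloor\eta m\rfloor+\lfloor(1-\epsilon)gd\rfloor .
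$$
Then $g\to\infty$ and $t/m\to\eta$. Take the label law and the numbers $w$ and $L_0$ from the lower bound in A.6, with $t$ in place of $d$. Put $p_0=1-w/N$ and $p_1=w/(N(M-1))$, so that $\log(p_0/p_1)\to\rho$.

Let the inputs be i.i.d. uniform on $q=\lceil m(p_0-p_1)/g\rceil$ points. The *gain* of a point is its number of training labels equal to $1$ minus its number equal to $0$. Call the point *good* if its gain is at least $(1-\epsilon)g$. We claim that at least $d$ points are good, with probability $1-o(n^{-1/2})$.

First suppose that the labels are i.i.d. with probabilities $(p_0,p_1,\dots,p_1)$ and that the training size is Poisson with mean $m$. The gains are then independent across points. Each is a difference of independent Poisson variables with means $mp_1/q$ and $mp_0/q$.

If the two means are swapped, the gain has mean $(1+o(1))g$ and variance $O(g)$. The original probability of gain $j$ is $(p_1/p_0)^j$ times its probability after the swap. By Chebyshev's inequality, a point is thus good with probability at least $e^{-(1+o(1))\rho g}$. The expected number of good points is
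$$
\mu\ge d\,(m/d)^{\epsilon-o(1)}\ge\max\{2d,\ m^{\epsilon/2}\}
$$
for large $m$. By Chernoff's bound, fewer than $d$ points are good with probability at most $e^{-\mu/8}$.

To return to the actual law, condition first on the training size being $m$, which has probability at least $1/(e\sqrt m)$. Then condition on the total weight of all $N$ labels being $w$, which has probability at least $1/(N+1)$. The failure probability grows by only a polynomial factor, so the claim follows.

Suppose that $d$ points are good and $\mathrm{wt}(Y_1^m)\le t$. The function equal to $1$ on these points and $0$ elsewhere lies in $\mathcal B_d$, and it makes at most $\lfloor\eta m\rfloor$ training errors. If $L^*(d,\lfloor\eta m\rfloor)\le L_0$, the corresponding predictor would make the left side of (8), with $t$ in place of $d$, at most $\alpha+o(n^{-1/2})$. This is a contradiction. Hence
$$
\log L^*(d,\lfloor\eta m\rfloor)>\log L_0=nH_{t/m}+\sqrt{\frac{nN}m}\,\sigma_{t/m}\,\mathrm Q^{-1}(\alpha)-O(\log n).
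$$
Finally, $\sigma_{t/m}\to\sigma_\eta$ and
$$
nH_{t/m}=nH_\eta+\big((1-\epsilon)^2+o(1)\big)\frac nm\,d\log\frac md+O(1).
$$
Letting $\epsilon\to0$ completes the proof. ∎
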